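# Narrow is enough: Gradient descent with a Lipschitz learning rate fits arbitrary labels on shallow nets of nearly minimal size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning rate equal to the inverse of the gradient Lipschitz constant makes the training loss decrease, but it does not say how far. About $N/d$ hidden neurons can represent $N$ labels in dimension $d$. For general labels, existing guarantees that gradient descent finds such a fit need at least about $N$ neurons, or rescale the network until it is almost linear. We prove that $N/d^{1-\varepsilon}$ neurons suffice at the standard initialization, for every fixed $\varepsilon>0$ and $N$ polynomial in $d$. The result covers every labeling of random inputs, and smooth activations with either a leak or a linear skip connection. Gradient descent reaches zero classification error under the exponential loss and converges to an exact interpolant under the hyperbolic cosine loss. For interpolation, the size is optimal up to the factor $d^\varepsilon$. For the quadratic loss the same size suffices with unit output weights and paired initialization. The proof bounds the gradient from below on a ball whose radius is almost the norm of the initial weights.

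## I. Introduction

Tholeti and Kalyani [1] proposed to compute the learning rate of a shallow network from the data. They bound the gradient Lipschitz constant $\alpha$ of the loss, start from the rate $1/\alpha$, and search for larger rates that keep the loss decreasing. Their guarantee is the descent lemma [2], which does not prevent gradient descent (GD) from stopping at a poor stationary point. Recent smoothness analyses of general networks [3], [4] also conclude with approximate stationarity.

Whether GD fits the data depends on the width $k$. For $N$ generic inputs in $\mathbb R^d$, networks with $O(N/d)$ neurons can represent arbitrary labels [5], [6]. The widths known to suffice for training are much larger. Du et al. [7] required $k\gtrsim N^6$. Oymak and Soltanolkotabi [8] obtained $kd\gtrsim N^2$ for smooth activations and random inputs, and their experiments suggested that $kd\gtrsim N$ is enough. Song et al. [9] obtained widths of order $N^{3/2}$. For classification, [10], [11] bound the width in terms of a kernel margin, which for random labels gives at best about $N$ neurons.

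Some results do reach $kd\approx N$. At this size the tangent kernel is nonsingular at initialization [12], [13]. This gives training guarantees once the output is scaled up enough for the network to follow its linearization [13]–[15]. Daniely [16] showed that a single gradient step from an orthogonal initialization memorizes independent random labels. To our knowledge, no earlier result treats arbitrary labels at the standard scale with a nearly minimal number of parameters.

### A. Motivation

The usual convergence proofs keep the Jacobian close to its initial value on a ball containing the trajectory. Fitting $N$ labels calls for a ball of radius about $\sqrt N$, in which every neuron can move by $\sqrt{N/k}$. When $k\ll N$, this is enough to saturate all neurons on any chosen input. The Jacobian is then far from constant on the ball, and a different argument is needed.

### B. Contributions

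Our first result, Theorem 1, bounds the gradient from below on a ball of radius about $d^{-\varepsilon/4}$ times the norm of the initial weights, assuming $kd\ge Nd^\varepsilon$. The main result, Theorem 2, deduces that GD with learning rate $1/\alpha$ fits arbitrary labels. Since $N\ge d$, this requires only $N^{1+\varepsilon}$ parameters. The guarantee holds simultaneously for all larger rates that pass a decrease test, so it remains valid after tuning. Theorem 3 treats plain sigmoid networks under the logistic loss, where GD fits all but a vanishing fraction of the labels.

The proof uses three known ideas: repeated Cauchy–Schwarz over a cube [17], [18], degree bounds for tubes around algebraic sets [19], [20], and the separation of sparse from spread vectors [21].

### C. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the $\ell_1$ norm. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$.

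We fix an activation $\sigma$ and numbers $0<\varepsilon<1$ and $A\ge1$. Positive constants $c,C,c_0,\dots$ depend only on these three objects, and $c,C$ may change between lines. Throughout, $d$ exceeds a threshold depending only on them. We set
$$\delta=\varepsilon/50,\qquad s_0=\lfloor d^{1-\delta/2}\rfloor,\qquad \Lambda=1+\log^2d .$$

## II. Definitions and Background

The activation $\sigma$ is infinitely differentiable and not affine. It satisfies $|\sigma'|\le1$, and each higher derivative is bounded. Put $M=\sup|\sigma''|$. The sigmoid, tanh and softplus functions are examples. For even $k$, the network is
$$f(x;\theta)=\frac1{\sqrt k}\sum_{j=1}^k a_j\sigma(w_j^Tx)+\zeta\,v^Tx,\qquad \theta=(w_1,\dots,w_k,v).$$
The signs $a_j\in\{\pm1\}$ are not trained, and $\zeta\in\{0,1\}$ indicates a skip connection. We call the network **leaky** if $\zeta=1$ or $\inf\sigma'>0$.

The initial point $\theta_0$ has $v=0$. Under *independent initialization*, all $w_j\sim\gamma$ and all uniform signs $a_j$ are independent. This is the standard scale, at which preactivations and outputs have order one on unit inputs. Under *paired initialization*, the first $k/2$ neurons are drawn in this way and then copied with opposite signs. The theorems apply to both.

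The inputs $x_1,\dots,x_N$ are unit vectors forming the rows of $X$. For a set $S$ of indices, $G_S$ is the Gram matrix of $(x_i)_{i\in S}$.

**Definition 1.** The inputs are *well spread* if $\|G_S-I\|\le(\log d)^2\sqrt{|S|/d}$ whenever $|S|\le d$.

We assume from now on that the inputs are well spread and that
$$d\le N\le d^A,\qquad kd\ge Nd^{\varepsilon}.\tag{1}$$

**Lemma 1.** Independent uniform points on the sphere are well spread with probability at least $1-1/d$. For well spread inputs, $G_S\succeq I/2$ whenever $|S|\le3s_0$. Moreover, for all $\lambda_i\ge0$,
$$\Big\|\sum_i\lambda_ix_ix_i^T\Big\|\le\Lambda\Big(\max_i\lambda_i+\frac1d\sum_i\lambda_i\Big).\tag{2}$$
In particular, $1\le\|X\|^2\le2\Lambda N/d$.

*Proof.* By [22, Thm. 5.58], the matrix formed by $j\le d$ independent uniform points has all singular values within $(C\sqrt j+t)/\sqrt d$ of $1$, except with probability $2e^{-ct^2}$. Take $t^2=(3/c)j\log N$ and a union bound over all subsets. This gives $\|G_S-I\|\le C\log d\,\sqrt{|S|/d}$ for all $|S|\le d$, with failure probability at most $4/N^2$.

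The lower bound on $G_S$ follows from Definition 1. For (2), sort the $\lambda_i$ in decreasing order and split them into blocks of size $d$. A block contributes at most $\Lambda$ times its largest weight. After the first block, that weight is at most the mean of the preceding block. ∎

GD is the iteration $\theta_{t+1}=\theta_t-\eta_t\nabla l(\theta_t)$. We write $l_t=l(\theta_t)$. Let $\alpha$ be an upper bound for $\lambda_{\max}(\nabla^2l)$ on $\{l\le l_0\}$.

**Definition 2.** A run of GD is *admissible* if, for every $t$, we have $\eta_t\ge1/\alpha$ and
$$l_{t+1}\le l_t-\tfrac12\eta_t\|\nabla l(\theta_t)\|^2.\tag{3}$$

**Lemma 2** (descent lemma [2]). If $\lambda_{\max}(\nabla^2l)\le1/\eta_t$ on $\{l\le l_t\}$, then (3) holds. In particular, the constant learning rate $1/\alpha$ gives an admissible run.

*Proof.* Assume the gradient is nonzero, and increase the step size $\eta$ from $0$ to $\eta_t$. As long as the segment stays in $\{l\le l_t\}$, Taylor's formula bounds the loss by $l_t-\frac12\eta\|\nabla l(\theta_t)\|^2<l_t$. Hence the segment cannot leave that set. ∎

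## III. Deriving a Lower Bound on the Gradient

Let $J=J(\theta)$ be the Jacobian of $(f(x_i;\theta))_{i\le N}$. For $r\in\mathbb R^N$, define $g_r(w)=\sum_ir_i\sigma'(w^Tx_i)x_i$. Then
$$\|J^Tr\|^2=\frac1k\sum_{j=1}^k\|g_r(w_j)\|^2+\zeta\|X^Tr\|^2\le2\|X\|^2\|r\|^2.\tag{4}$$
Let $\mathcal B$ be the closed ball around $\theta_0$ of radius
$$R=\sqrt{k\,d^{1-\varepsilon/2}}\ \ge\ \sqrt N\,d^{\varepsilon/4}.$$
Let $\operatorname{tail}(r)$ be the norm of $r$ after its $s_0$ entries of largest magnitude are deleted.

**Theorem 1.** With probability at least $1-e^{-N}$ over the initialization, the following holds for all $\theta\in\mathcal B$ and all $r\in\mathbb R^N$:
$$\operatorname{tail}(r)\le C\|J^Tr\|+N^{-2}\|r\|.\tag{5}$$
If the network is leaky, then also
$$\|J^Tr\|\ge c\,\max\Big\{\frac{\|r\|_1}{\sqrt N},\ \frac{\|r\|}{\|X\|}\Big\}.\tag{6}$$

The first bound in (6) is sharp up to its constant, because a vector $r$ of random signs satisfies $\mathbb E\|J^Tr\|^2\le2N$.

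The proof uses the scales
$$s=d^{1-\delta},\quad p=2\lfloor d^{1-4\delta}/2\rfloor,\quad q=d^{1-5\delta},\quad n=\lceil d^{4\delta}\rceil,\quad \varrho=d^{1/2-12\delta}.$$
A vector $b\in\mathbb R^N$ is *flat* if $\|b\|\le1$ and $b_i^2\le1/s$ for every $i$. We write $P_S$ for the orthogonal projection onto the orthogonal complement of $\operatorname{span}\{x_i:i\in S\}$.

### A. A neuron at a Gaussian point

**Lemma 3.** There are $c_0,c_1>0$ with the following property. Let $|S|\le2s_0$, and let $b$ be flat, zero on $S$, and of norm at least $1/2$. Then
$$\gamma\{w:\|P_Sg_b(w)\|\le c_0\}\le e^{-c_1p}.$$

*Proof.* See Appendix A. ∎

The $N$ terms of $g_b(w)$ depend on only $d$ Gaussian variables and are strongly dependent. The proof takes a finite difference of high order in $w$. Moments of order $p$ can then be estimated almost as if the terms had independent signs.

### B. A neuron after it has moved

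A set of small measure can have a neighborhood of large measure, so Lemma 3 alone says nothing about trained neurons. The next lemma excludes this behavior for sublevel sets of polynomials of low degree.

**Lemma 4.** Let $\Phi\ge0$ be a polynomial of degree at most $2n$ on $\mathbb R^d$, and let $U=\{\Phi\le2\varrho^2\}$. Suppose that $\gamma(U)\le e^{-c_1p}$ and that $\|\nabla^2\Phi\|\le d^{C}$ on $U$. Then
$$\gamma\Big\{w:\ \|w\|\le2\sqrt d,\ \ \min_u\big[\Phi(u)+\tfrac12\|u-w\|^2\big]\le2\varrho^2\Big\}\le e^{-q}.$$

*Proof.* See Appendix B. ∎

Put $c_2=c_0/4$. Call $w$ *bad* for $(S,b)$ if some $w'$ with $\|w'-w\|\le\varrho$ satisfies $\|P_Sg_b(w')\|\le c_2$.

**Lemma 5.** Let $|S|\le s_0$, and let $b$ be flat, zero on $S$, and of norm at least $3/4$. The set of points that are bad for $(S,b)$ has Gaussian measure at most $e^{-q/2}$.

*Proof.* See Appendix C. ∎

### C. The whole network

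*Proof of Theorem 1.* Consider the pairs $(S,b)$ in Lemma 5 for which all entries of $b$ lie in $N^{-2}\mathbb Z$. There are at most $(6N^2)^N$ such pairs. For each of them, the probability that at least $k/4$ of the first $k/2$ initial weight vectors are bad is at most $2^{k/2}e^{-qk/8}$. By (1), $qk\ge Nd^{\varepsilon-5\delta}$. Therefore, with probability at least $1-e^{-N}$, each pair has more than $k/4$ neurons whose initial weights are not bad. We work on this event.

Let $\theta\in\mathcal B$. Since $R^2\le k\varrho^2/8$, at most $k/8$ neurons have moved by more than $\varrho$. So for each pair, at least $k/8$ neurons satisfy $\|P_Sg_b(w_j)\|>c_2$.

Now let $b$ be any flat unit vector vanishing on $S$, where $|S|\le s_0$. Rounding its entries toward zero gives one of the pairs above, and changes $g_b$ by at most $1/N\le c_2/2$ at every point. If $r$ equals $tb$ outside $S$, with $t\ge0$, then $P_Sg_r=tP_Sg_b$. Thus (4) gives
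$$\|J^Tr\|\ge c_2t/6.\tag{7}$$

For a general $r$, order the entries by decreasing magnitude and put $t_j^2=\sum_{i>j}r_i^2$. Suppose first that $r_{j+1}^2\le t_j^2/s$ for some $0\le j<s_0$. Either $t_j=0$ or (7) applies with $S=\{1,\dots,j\}$. In both cases $\operatorname{tail}(r)\le t_j\le6\|J^Tr\|/c_2$. If there is no such $j$, then
$$\operatorname{tail}(r)^2\le(1-1/s)^{s_0}\|r\|^2\le N^{-4}\|r\|^2.$$
This proves (5).

Suppose the network is leaky, and let $r_S$ retain the $s_0$ largest entries of $r$. By (4) and $G_S\succeq I/2$, we have $\|J^Tr_S\|\ge c\|r_S\|$. Using $\|J\|\le\sqrt2\|X\|$ and then (5), we obtain
$$\|r\|\le C\|J^Tr\|+C\|X\|\operatorname{tail}(r)\le C\|X\|\big(\|J^Tr\|+N^{-2}\|r\|\big).$$
Since $\|X\|\le\sqrt N$, the last term can be absorbed on the left. Hence $\|r\|\le C\|X\|\|J^Tr\|$, and (5) improves to $\operatorname{tail}(r)\le C\|J^Tr\|$. Finally, $s_0\|X\|^2\le N$ by Lemma 1, so
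$$\|r\|_1\le\sqrt{s_0}\,\|r\|+\sqrt N\operatorname{tail}(r)\le C\sqrt N\,\|J^Tr\|.\qquad∎$$

## IV. Deriving the Learning Rate and the Convergence Guarantee

### A. The gradient Lipschitz constant

Write $f_i=f(x_i;\theta)$ and $l=\frac1N\sum_i\ell_i(f_i)$. With $r_i=\ell_i'(f_i)$,
$$\nabla l=\frac1NJ^Tr,\qquad \nabla^2l=\frac1N\sum_i\big(\ell_i''\,\nabla f_i\nabla f_i^T+r_i\nabla^2f_i\big).$$
We use the following losses and constants.

| Loss | $\ell_i(f_i)$ | Labels | $\alpha$ |
|---|---|---|---|
| exponential | $e^{-y_if_i}$ | $\pm1$ | $(2+M)(1+l_0)$ |
| hyperbolic cosine | $\cosh(f_i-y_i)-1$ | real | $(2+M)(1+l_0)$ |
| logistic | $\log(1+e^{-y_if_i})$ | $\pm1$ | $2+M$ |
| quadratic | $\frac12(f_i-y_i)^2$ | real | $\frac1N\big(2\lVert X\rVert^2+M\lVert X\rVert\sqrt{2Nl_0/k}\big)$ |

The first three values of $\alpha$ follow from $\|\nabla f_i\|^2\le2$ and $\|\nabla^2f_i\|\le M$. For the exponential loss these bounds give, more precisely, $\|\nabla^2l\|\le(2+M)l$.

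For the quadratic loss, (4) bounds the first part of the Hessian. The second part is block diagonal. It is bounded using $\sum_i|r_i|(u^Tx_i)^2\le\|r\|\|X\|$ for unit $u$, together with $\|r\|^2\le2Nl_0$.

We assume that
$$l_0\le d^{\varepsilon/10}.\tag{8}$$
For labels in $[-1,1]$, paired initialization gives $l_0\le1$. Under independent initialization, the $f(x_i;\theta_0)$ are sub-Gaussian with a bounded constant. All four losses then satisfy $l_0\le\frac eN\sum_ie^{|f(x_i;\theta_0)|}$. This bound has expectation at most $C$, and it is at most $e^{C\sqrt{\log d}}$ with probability at least $1-1/d$. On that event, (8) holds for all such labels at once.

### B. Leaky networks

**Theorem 2.** Let the network be leaky. On the event of Theorem 1, the following statements hold for all labels satisfying (8) and all admissible runs. In particular, they hold for the constant learning rate $1/\alpha$.

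(a) For the exponential loss,
$$l_t\le\max\big\{C\alpha N/t,\ \exp(-d^{\varepsilon/5})\big\}.$$
Every training point is classified correctly for all $t>C\alpha N^2$.

(b) For the hyperbolic cosine loss, $\theta_t$ converges to a point $\theta_*$ with $f(x_i;\theta_*)=y_i$ for every $i$, and
$$l_t\le l_0\exp\Big(-\frac{c\,t}{\alpha N\|X\|^2}\Big).$$

(c) For the quadratic loss, the conclusions of (b) hold if $N^2l_0\le kd^{2-\varepsilon}$.

*Proof.* We use the standard bound on the length of a descent path [23]. Suppose that $\|\nabla l\|\ge\varphi(l)$ on $\mathcal B$, where $\varphi$ is nondecreasing and positive on $(0,\infty)$. If $\theta_t\in\mathcal B$ and $l_t>0$, then (3) gives
$$\|\theta_{t+1}-\theta_t\|\le\frac{2(l_t-l_{t+1})}{\varphi(l_t)}\le2\int_{l_{t+1}}^{l_t}\frac{du}{\varphi(u)}.$$
If $l_t=0$, the iteration has stopped. By induction, the condition
$$2\int_{l_t}^{l_0}\frac{du}{\varphi(u)}\le R\tag{9}$$
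implies that $\theta_0,\dots,\theta_t$ lie in $\mathcal B$ and that the path through them has length at most $R$.

(a) Here $\|r\|_1=Nl$, so (6) allows $\varphi(u)=cu/\sqrt N$. Suppose that $l_t\ge\exp(-d^{\varepsilon/5})$. The left side of (9) is then at most $C\sqrt N(\log d+d^{\varepsilon/5})\le R$. For each $j<t$, (3) therefore gives $l_{j+1}\le l_j-cl_j^2/(\alpha N)$. Hence $1/l_{j+1}\ge1/l_j+c/(\alpha N)$, and summing proves the bound. Once $l_t<1/N$, every $y_if_i$ is positive.

(b) Here $r_i^2=\ell_i(\ell_i+2)$. Thus $\|r\|_1\ge Nl$ and $\|r\|_1\ge\|r\|\ge\sqrt{2Nl}$. By (6) we can take
$$\varphi(u)=\frac c{\sqrt N}\max\{u,\sqrt{u/N}\}.$$
By (8), the left side of (9) is at most $C\sqrt N\log N\le R$ for every $t$. So the whole run stays in $\mathcal B$, has finite length, and converges. The second bound in (6) gives
$$\|\nabla l\|^2\ge\frac{c\,l}{N\|X\|^2}\quad\text{on }\mathcal B.\tag{10}$$
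Together with (3), this proves the rate and shows that $l(\theta_*)=0$.

(c) Now $\|r\|^2=2Nl$, so (10) holds again. Take $\varphi$ from (10). The square of the left side of (9) is at most
$$CN\|X\|^2l_0\le C\Lambda N^2l_0/d\le C\Lambda kd^{1-\varepsilon}\le R^2.$$
The rest of the argument is as in (b). ∎

Part (c) has two consequences. At the standard scale, where $l_0$ has order one, $kd\gtrsim N^2/d^{1-\varepsilon}$ suffices. For leaky networks this improves the condition of [8] by the factor $d^{1-\varepsilon}$.

The networks of [1] have output weights of magnitude one, which corresponds to the model $\sqrt kf$. Training this model on labels $y_i$ is the same as training $f$ on labels $y_i/\sqrt k$, with the learning rate multiplied by $k$. For paired initialization and $|y_i|\le1$, we then have $l_0\le1/(2k)$. The condition in (c) follows from (1), so this model interpolates under the quadratic loss at the nearly minimal size.

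### C. Networks without a leak

Inequality (6) fails for a plain sigmoid network. Adding $(R/\sqrt k)x_1$ to every initial $w_j$ gives a point of $\mathcal B$ at which, with high probability, the first row of $J$ is smaller than any fixed power of $1/d$. However, (5) confines such degeneracy to vectors concentrated on a few inputs.

**Theorem 3.** Let the network be leaky or not, and run GD on the logistic loss with learning rate $1/\alpha$. On the event of Theorem 1, for all labels satisfying (8), some iterate with $t\le\alpha kd$ misclassifies at most $2Nd^{-\varepsilon/100}$ training points.

*Proof.* Put $T=\lfloor\alpha R^2/(2d^{\varepsilon/10})\rfloor$. Summing (3) gives $\sum_{t<T}\|\nabla l(\theta_t)\|^2\le2\alpha l_0$. By Cauchy–Schwarz, $\|\theta_t-\theta_0\|^2\le2Tl_0/\alpha\le R^2$ for all $t\le T$. Moreover, some $t<T$ satisfies $\|\nabla l(\theta_t)\|^2\le8d^{\varepsilon/5}/R^2$.

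All $|r_i|$ are at most $1$, and $|r_i|\ge1/2$ at misclassified points. If this iterate makes $m$ mistakes, then (5) gives
$$\frac{m-s_0}4\le\operatorname{tail}(r)^2\le\frac{CN^2d^{\varepsilon/5}}{R^2}+2N^{-3}\le CNd^{-3\varepsilon/10}.$$
Since $s_0\le Nd^{-\varepsilon/100}$, the claim follows. ∎

## V. Proposed Search Algorithm

### A. Why may the learning rate be tuned?

The event of Theorem 1 involves neither labels nor learning rates. Theorem 2 therefore covers rates selected after any number of trials on the same data and initialization. This includes constant rates $\eta\ge1/\alpha$ from the search of [1], for as long as their steps pass test (3).

### B. Proposed algorithm

For the exponential loss, the Lipschitz bound decreases with the loss. This suggests applying the doubling idea of [1] at every step.

**Algorithm 1.** Fix a budget $E\ge0$. At step $t$:

1. Set $\eta=1/((2+M)l_t)$.
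2. Up to $E$ times, test whether the rate $2\eta$ satisfies (3). If it does, replace $\eta$ by $2\eta$. Otherwise end the search.
3. Set $\theta_{t+1}=\theta_t-\eta\nabla l(\theta_t)$.

**Corollary 1.** In the setting of Theorem 2(a), Algorithm 1 classifies every training point correctly after $CN\log N$ steps. This holds for every budget, including $E=0$.

*Proof.* Lemma 2 shows that the run is admissible. As in the proof of Theorem 2(a), it stays in $\mathcal B$ while $l_t\ge1/N$. There, (3) and (6) give $l_{t+1}\le(1-c/N)l_t$. ∎

### C. Advantages and remarks

The size in Theorem 2(b) is optimal up to a factor of order $d^\varepsilon$, for any training algorithm. If $(k+1)d<N$, the smooth map $\theta\mapsto(f(x_i;\theta))_{i\le N}$ has an image of measure zero. Almost no label vector can then be interpolated.

The labels may depend on the inputs and on the initialization. No teacher network, margin or independent noise is assumed.

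## VI. Concluding Remarks

For well spread inputs, a learning rate computed from the Lipschitz bound trains a leaky shallow network to fit arbitrary labels with $N^{1+\varepsilon}$ parameters, starting at the standard scale.

Three questions remain open here. We have not reached this size for the quadratic loss at the standard scale, where large residuals might concentrate on a few inputs. The polynomial approximation in Appendix C excludes the ReLU activation. Finally, we have not removed the factor $d^\varepsilon$. The results are asymptotic, and their constants deteriorate quickly as $\varepsilon$ decreases or $A$ grows.

## Appendix A: Proof of Lemma 3

We use two published inequalities.

*Geometric Brascamp–Lieb inequality* [24]. Let $Z$ be a standard Gaussian matrix with $d$ columns, and let $h\ge0$ be measurable. If $\lambda_i\ge0$ and $\sum_i\lambda_ix_ix_i^T\preceq I$, then
$$\mathbb E\prod_ih(Zx_i)^{\lambda_i}\le\big(\mathbb Eh(Zx_1)\big)^{\sum_i\lambda_i}.$$
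The usual statement assumes that the sum equals $I$. The version above follows by completing the sum with further directions carrying the constant function $1$.

*Hanson–Wright inequality* [25]. For independent uniform signs $\xi_i$ and a matrix $\Gamma$ with zero diagonal,
$$\big(\mathbb E|\xi^T\Gamma\xi|^p\big)^{1/p}\le C\big(\sqrt p\,\|\Gamma\|_F+p\|\Gamma\|\big).$$

Write $P=P_S$ and set
$$K=\frac s{2\Lambda},\qquad \vartheta=\frac\delta{4A},\qquad m=\Big\lceil\frac{2(A+1)}{\delta\vartheta}\Big\rceil.$$
By (2), $\|\sum_ib_i^2x_ix_i^T\|\le1/K$. For $i\notin S$, the bound $G_{S\cup\{i\}}\succeq I/2$ gives $\|Px_i\|^2\ge1/2$.

**Step 1: passing to a cube.** Let $z_a^0,z_a^1$, for $1\le a\le m$, be independent $\mathcal N(0,I/m)$ vectors. For $\omega\in\{0,1\}^m$, define
$$w_\omega=\sum_az_a^{\omega_a},\qquad \psi_i=2^{-m}\sum_\omega(-1)^{|\omega|}\sigma'(w_\omega^Tx_i).$$
Each $w_\omega$ has law $\gamma$, and $|\psi_i|\le1$.

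Let $h_j$ be the coefficients of $\sigma'$ in the orthonormal Hermite basis. If $\omega$ and $\omega'$ agree in $a$ places, then $w_\omega^Tx_i$ and $w_{\omega'}^Tx_i$ have correlation $a/m$. Hence
$$\tau:=\mathbb E\psi_i^2=2^{-m}\sum_{j\ge0}h_j^2m^{-j}\sum_{a=0}^m(-1)^{m-a}\binom ma a^j.$$
The inner sum counts surjections from a $j$-set onto an $m$-set. It is zero for $j<m$ and positive otherwise. Since $\sigma'$ is bounded and nonconstant, it is not a polynomial, and so $\tau>0$.

Set $c_0=\sqrt\tau/8$ and $\mathcal E=\{w:\|Pg_b(w)\|\le c_0\}$. Applying Cauchy–Schwarz once in each of the $m$ independent variables, and then the triangle inequality, gives
$$\gamma(\mathcal E)^{2^m}\le\mathbb P(w_\omega\in\mathcal E\text{ for all }\omega)\le\mathbb P\Big(\Big\|\sum_ib_i\psi_iPx_i\Big\|^2\le\frac\tau{64}\Big).\tag{11}$$

Let $\Gamma$ be the Gram matrix of the vectors $b_iPx_i$ with its diagonal removed, and put $Q(\psi)=\psi^T\Gamma\psi$. The full Gram matrix has norm at most $1/K$ and trace at most $1$. Therefore $\|\Gamma\|\le1/K$ and $\|\Gamma\|_F^2\le1/K$. Also,
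$$\Big\|\sum_ib_i\psi_iPx_i\Big\|^2\ge\frac12\sum_ib_i^2\psi_i^2+Q(\psi).\tag{12}$$

**Step 2: the diagonal part.** Apply Brascamp–Lieb with $\lambda_i=Kb_i^2$ to the functions $e^{-\psi_i^2}$. Since $\mathbb Ee^{-\psi_i^2}\le1-\tau/2$ and $\|b\|^2\ge1/4$,
$$\mathbb E\exp\Big(-K\sum_ib_i^2\psi_i^2\Big)\le e^{-K\tau/8}.$$
Markov's inequality yields
$$\mathbb P\Big(\sum_ib_i^2\psi_i^2\le\frac\tau{16}\Big)\le e^{-K\tau/16}\le e^{-p}.\tag{13}$$

**Step 3: monomials with few odd exponents.** Expand $Q(\psi)^p$. Let $Q_O$ be the sum of the terms whose set of indices with odd exponent is exactly $O$. With independent uniform signs $\xi_i$,
$$Q_O(\psi)=\mathbb E_\xi\Big[Q\big((\xi_i\psi_i)_i\big)^p\prod_{i\in O}\xi_i\Big].$$
Apply Hanson–Wright to $\operatorname{diag}(\psi)\Gamma\operatorname{diag}(\psi)$. For every value of $\psi$, this gives
$$|Q_O(\psi)|\le\big(C\sqrt{p/K}\big)^p\le d^{-\delta p}.$$
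There are at most $(N+1)^{\vartheta p}\le d^{\delta p/2}$ sets $O$ with $|O|\le\vartheta p$. Their total contribution to $\mathbb EQ^p$ is at most $d^{-\delta p/2}$.

**Step 4: monomials with many odd exponents.** Fix a monomial in the $\psi_i$. Let $D$ be its set of indices, so that $|D|\le2p$, and suppose its odd set satisfies $|O|>\vartheta p$.

The half-sums $(z_a^0+z_a^1)/2$ and the half-differences $\nu_a=(z_a^0-z_a^1)/2$ are all independent. Condition on the half-sums. Then $\psi_i$ is a function of $\nu_1^Tx_i,\dots,\nu_m^Tx_i$, and it is odd in each of these variables. Thus the monomial is bounded by $1$ and is odd in $\nu_a^Tx_i$ for every $a\le m$ and $i\in O$.

The vectors $\sqrt{2m}\,(\nu_a^Tx_i)_{i\in D}$ are independent with law $\mathcal N(0,G_D)$. Let $\mu$ be their common density. Let $\mu_O$ be the signed average of $\mu$ over all sign changes of the coordinates in $O$, each weighted by the product of its signs. By oddness, we can replace each of the $m$ densities by $\mu_O$. The expectation of the monomial therefore has magnitude at most $\|\mu_O\|_{L^1}^m$.

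Put $\kappa=(\log d)^2\sqrt{2p/d}\le1/4$. We have $G_D^{-1}=I-F$ with $\|F\|\le2\kappa$. If $\phi$ is the standard Gaussian density on $\mathbb R^D$, then
$$\mu(u)=\det(I-F)^{1/2}\,\phi(u)\sum_{j\ge0}\frac{(u^TFu/2)^j}{j!}.$$
Signed averaging removes every term with $2j<|O|$, because each monomial of such a term omits a variable in $O$. Each remaining term of the series is bounded by $(4\kappa)^{|O|/2}(\|u\|^2/4)^j/j!$. Consequently,
$$\|\mu_O\|_{L^1}\le2^{|D|/2}(4\kappa)^{|O|/2}\int e^{\|u\|^2/4}\phi(u)\,du=2^{|D|}(4\kappa)^{|O|/2}\le\big(4(4\kappa)^{\vartheta/2}\big)^p\le d^{-\delta\vartheta p/2}.$$
By the choice of $m$, the expectation of the monomial has magnitude at most $d^{-(A+1)p}$. The absolute values of the coefficients of $Q^p$ sum to at most $\|b\|_1^{2p}\le d^{Ap}$. These monomials therefore contribute at most $d^{-p}$ in total.

**Step 5: conclusion.** Steps 3 and 4 give $\mathbb EQ^p\le2d^{-\delta p/2}$. Since $p$ is even, $\mathbb P(|Q|\ge\tau/64)\le e^{-p}$. Together with (11)–(13), this gives $\gamma(\mathcal E)^{2^m}\le2e^{-p}$. The lemma follows with $c_1=2^{-m-1}$. ∎

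## Appendix B: Proof of Lemma 4

Let $V$ be the set in the statement. For $w\in V$, a minimizer $u$ exists because $\Phi\ge0$. It satisfies $w=u+\nabla\Phi(u)$ and belongs to the compact set
$$U'=\{u\in U:\ \|\nabla\Phi(u)\|\le2\varrho,\ \|u\|\le3\sqrt d\}.$$
Let $\phi$ be the density of $\gamma$. On $U'$ we have $\phi(u+\nabla\Phi(u))\le e^{6\varrho\sqrt d}\phi(u)$. Apply the area formula to $u\mapsto u+\nabla\Phi(u)$, and expand $\det(I+\nabla^2\Phi)$ in principal minors. This gives
$$\gamma(V)\le e^{6\varrho\sqrt d}\sum_{T\subseteq\{1,\dots,d\}}I_T,\qquad I_T=\int_{U'}\big|\det(\nabla^2\Phi)_{TT}\big|\,d\gamma.$$

**Small minors.** The sets with $|T|\le q$ contribute at most
$$(d+1)^qd^{Cq}e^{-c_1p}\le e^{-2q},$$
because $q\log d=o(p)$.

**Large minors.** Let $|T|=j>q$, and fix the coordinates outside $T$. The map $u_T\mapsto(\nabla\Phi(u))_T$ has polynomial components of degree at most $2n$, and its Jacobian matrix is $(\nabla^2\Phi)_{TT}$. It maps the slice of $U'$ into a $j$-dimensional ball of radius $2\varrho$.

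By Bézout's inequality [26], a system of $j$ polynomial equations of degree at most $2n$ in $j$ variables has at most $(2n)^j$ nondegenerate real solutions. The Gaussian density in the $T$ coordinates is at most $(2\pi)^{-j/2}$, and the unit ball of $\mathbb R^j$ has volume at most $(2\pi e/j)^{j/2}$. Applying the area formula on each slice and integrating the other coordinates gives
$$I_T\le\big(4n\varrho\sqrt{e/j}\big)^j.$$
There are at most $(ed/j)^j$ sets of size $j$, and $n\varrho d/q^{3/2}\le2d^{-\delta/2}$. Hence
$$\sum_{|T|>q}I_T\le\sum_{j>q}\Big(\frac{4e^{3/2}n\varrho d}{q^{3/2}}\Big)^j\le e^{-2q}.$$

Finally, $\varrho\sqrt d=o(q)$, so $\gamma(V)\le2e^{6\varrho\sqrt d-2q}\le e^{-q}$. ∎

## Appendix C: Proof of Lemma 5

Put $B=d^{3\delta}$. For each fixed $j$, Jackson's theorem [27] gives a polynomial of degree at most $n$ that approximates $\sigma'$ on $[-4B,4B]$ with error at most $C_j(B/n)^j\sup|\sigma^{(j+1)}|$. Since $B/n\le d^{-\delta}$, we can choose such a polynomial $h$ with error at most $d^{-A-1}$. Markov's inequality for polynomials [27] then gives $|h|\le2$, $|h'|\le n^2$ and $|h''|\le n^4$ on this interval.

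For each index set $H$ with $|H|\le9\Lambda d^{1-6\delta}$, let $b^H$ be $b$ with its entries in $H$ set to zero. Then $|S\cup H|\le2s_0$ and $\|b^H\|^2\ge9/16-|H|/s\ge1/4$. Thus Lemma 3 applies to
$$g^H:=P_{S\cup H}\,g_{b^H}=P_{S\cup H}\,P_S\,g_b.$$
Let $\tilde g^H$ be obtained from $P_{S\cup H}g_{b^H}$ by replacing $\sigma'$ with $h$. Whenever $|u^Tx_i|\le4B$ for all $i\notin H$, we have $\|\tilde g^H(u)-g^H(u)\|\le1/d$. Define
$$\Phi_H(u)=\frac{\varrho^2}{4c_2^2}\|\tilde g^H(u)\|^2+\sum_{i\notin H}\Big(\frac{u^Tx_i}{2B}\Big)^{2n}.$$
This is a nonnegative polynomial of degree at most $2n$.

We check the hypotheses of Lemma 4. If $\Phi_H(u)\le2\varrho^2$, then $|u^Tx_i|\le2B(2\varrho^2)^{1/(2n)}\le4B$ for all $i\notin H$. It follows that
$$\|g^H(u)\|\le2\sqrt2\,c_2+1/d\le c_0.$$
By Lemma 3, this sublevel set has measure at most $e^{-c_1p}$. On the same set, the bounds on $h,h',h''$ show that the first term of $\Phi_H$ has Hessian norm at most $d^C$. The second term has Hessian norm at most $8n^2N\varrho^2$. So Lemma 4 applies. Let $V_H$ be the set it bounds.

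Now let $w$ be bad, with $\|w\|\le2\sqrt d$. Choose $w'$ as in the definition of a bad point, and put $H=\{i:|x_i^Tw'|>B\}$. Every subset $H'\subseteq H$ of size at most $d$ satisfies
$$|H'|B^2\le\Lambda\|w'\|^2\le9\Lambda d.$$
Since $9\Lambda d^{1-6\delta}<d$, this forces $|H|\le9\Lambda d^{1-6\delta}$. Also $\|\tilde g^H(w')\|\le c_2+1/d\le2c_2$. Therefore
$$\Phi_H(w')+\tfrac12\|w'-w\|^2\le\varrho^2+N4^{-n}+\tfrac12\varrho^2\le2\varrho^2,$$
and so $w\in V_H$.

We have $\gamma\{\|w\|>2\sqrt d\}\le e^{-d/2}$. A union bound over $H$ shows that the bad set has measure at most
$$e^{-d/2}+(N+1)^{9\Lambda d^{1-6\delta}}e^{-q}\le e^{-q/2}.\qquad∎$$

## References

[1] T. Tholeti and S. Kalyani, "Tune smarter not harder: A principled approach to tuning learning rates for shallow nets," *IEEE Trans. Signal Process.*, vol. 68, pp. 5063–5078, 2020.

[2] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

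[3] Y. Wang, "Convergence of gradient descent for general neural network architectures beyond the NTK regime," arXiv:2606.23364, 2026.

[4] S. Mu and D. Klabjan, "Convergence guarantees of gradient descent for neural networks via generalized Lipschitz smoothness," arXiv:2608.11479, 2026.

[5] E. B. Baum, "On the capabilities of multilayer perceptrons," *J. Complexity*, vol. 4, 1988.

[6] S. Bubeck, R. Eldan, Y. T. Lee, and D. Mikulincer, "Network size and size of the weights in memorization with two-layers neural networks," *NeurIPS*, 2020.

[7] S. S. Du, X. Zhai, B. Póczos, and A. Singh, "Gradient descent provably optimizes over-parameterized neural networks," *ICLR*, 2019.

[8] S. Oymak and M. Soltanolkotabi, "Toward moderate overparameterization: Global convergence guarantees for training shallow neural networks," *IEEE J. Sel. Areas Inf. Theory*, vol. 1, 2020.

[9] C. Song, A. Ramezani-Kebrya, T. Pethick, A. Eftekhari, and V. Cevher, "Subquadratic overparameterization for shallow neural networks," *NeurIPS*, 2021.

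[10] Z. Ji and M. Telgarsky, "Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks," *ICLR*, 2020.

[11] A. Munteanu, S. Omlor, Z. Song, and D. P. Woodruff, "Bounding the width of neural networks via coupled initialization: A worst case analysis," *ICML*, 2022.

[12] A. Montanari and Y. Zhong, "The interpolation phase transition in neural networks: Memorization and generalization under lazy training," *Ann. Statist.*, vol. 50, 2022.

[13] S. Bombari, M. H. Amani, and M. Mondelli, "Memorization and optimization in deep neural networks with minimum over-parameterization," *NeurIPS*, 2022.

[14] L. Chizat, E. Oyallon, and F. Bach, "On lazy training in differentiable programming," *NeurIPS*, 2019.

[15] A. Daniely, "Neural networks learning and memorization with (almost) no over-parameterization," *NeurIPS*, 2020.

[16] A. Daniely, "Memorizing Gaussians with no over-parameterization via gradient descent on neural networks," arXiv:2003.12895, 2020.

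[17] W. T. Gowers, "A new proof of Szemerédi's theorem," *Geom. Funct. Anal.*, vol. 11, 2001.

[18] K. Costello, T. Tao, and V. Vu, "Random symmetric matrices are almost surely nonsingular," *Duke Math. J.*, vol. 135, 2006.

[19] R. Wongkew, "Volumes of tubular neighbourhoods of real algebraic varieties," *Pacific J. Math.*, vol. 159, 1993.

[20] M. Lotz, "On the volume of tubular neighborhoods of real algebraic varieties," *Proc. Amer. Math. Soc.*, vol. 143, 2015.

[21] M. Rudelson and R. Vershynin, "The Littlewood–Offord problem and invertibility of random matrices," *Adv. Math.*, vol. 218, 2008.

[22] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*. Cambridge Univ. Press, 2012.

[23] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, 2005.

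[24] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, vol. 134, 1998.

[25] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[26] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[27] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.
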